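# Which Critics Suffice for Risk-Averse Diffusion Alignment? Exact Minimax Error and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment under a mean–CVaR objective has total-variation guarantees when sampling is guided by the risk-adjusted soft value. Implementations use other critics, namely the conditional means of the cost and of its hinge at the CVaR threshold. We determine what any sampler can achieve with a given set of critics. For every bounded cost law and every budget of $N$ rollouts, the minimax error in the limit of exact resampling equals a one-sided $L_1$ distance from the target density to the linear span of the critics. A linear variant of SVDD attains it. We derive three sharp consequences at risk level $\beta$, risk weight $\lambda$ and temperature $\alpha$. The mean and the hinge at the optimal threshold can leave error $1-\beta$ until $N$ is exponential in $1/\alpha$. With $k$ hinges at optimal knots, the worst-case error over all temperatures is $\Theta((N\log N)^{-\gamma_k})$, for an explicit exponent that equals $(1-\beta)^{-k}-1$ under pure CVaR. With $k$ risk-neutral soft values and costs in $[l,u]$, a budget of order $1+\lambda\beta(u-l)/(\alpha k)$ is necessary and sufficient.

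## 1 Introduction

Samplers such as SVDD [2] and SMC [3] steer a frozen diffusion model with a *critic*, which predicts some function of the final cost from a noisy state. Liang and Yu [1] extend these samplers to an objective that combines the expected cost with its Conditional Value-at-Risk (CVaR) [4]. Once a scalar threshold is chosen, their target is an exponential tilt of the pretrained model. Their Theorem 4 bounds the total-variation (TV) error of a sampler guided by an estimate of the corresponding soft value.

Their main experiments use different critics. One predicts the cost, and another predicts its excess over the threshold. A plug-in variant uses only the first. They note that this construction differs from the soft value even when the predictions are exact, and their guarantee does not cover it.

The discrepancy might come from the particular rule that turns predictions into resampling weights. A better rule, more particles or a tree search would then remove it. It might also be that the predictions lack the necessary information. To separate these possibilities, we ask:

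> *How accurately can **any** sampler reach the risk-averse target from a **given set of critics**, and which critics should it be given?*

### 1.1 Our Contributions

**An exact minimax formula.** For any cost law, critics and rollout budget, we identify the minimax TV error with the value of a finite-dimensional convex problem (Theorem 1). The lower bound holds for a two-dimensional Gaussian diffusion with exact scores. The optimal sampler uses a clipped linear combination of the critics, so no other way of combining them helps in the worst case.

**A barrier at the CVaR threshold.** The guarantee of [1] cannot be extended to the mean and threshold-hinge critics by any change of sampler (Theorem 2). At budgets up to an exponential in $1/\alpha$, either critic alone can leave error tending to $1$. Together they can leave error $1-\beta$.

**The sharp rate for hinge critics.** Moving the knot of the hinge removes the barrier. We find the worst-case error with $k$ knots up to a constant factor, for every risk level and positive risk weight (Theorem 3). It does not depend on the temperature or the cost range.

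**The price of reusing risk-neutral critics.** We determine, up to absolute constants, the trade-off between the number of risk-neutral soft values and the number of rollouts (Theorem 4).

### 1.2 Related Work

**Alignment with imperfect critics.** The threshold form of the CVaR target appears in [5] for fine-tuning and in [1] for inference. The closest negative result is that of Zhou et al. [6], who give examples where exponentiating the conditional mean reward is suboptimal. Their examples concern that one rule, and their remedy is to learn the whole conditional reward distribution. Zhu and Lu [7] prove lower bounds for general samplers in terms of Bellman error, and Rohatgi et al. [8] correct approximate values by backtracking. Our critics are exact predictions of the wrong functions, and we obtain the minimax value for every choice of those functions.

**Approximate rejection sampling.** With no critics, our formula becomes the hockey-stick divergence underlying the bounds of Block and Polyanskiy [9]. Kurennoy et al. [10] find the exact minimax error of selecting among independent proposals under a bounded density ratio. In both works the proposal is fixed. Here the sampler builds its own proposals adaptively.

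**Ideas from other areas.** Rowland et al. [11] study which statistics of a return distribution can be propagated exactly, and Marthe et al. [12] use entropic risks at several temperatures to plan for CVaR. Exponentiated values compose linearly [13], and hinges span general payoffs [14]. Our convex problem is a form of shortfall hedging [15], and its dual is a classical moment problem [16]. The path weights in our algorithm go back to [18], and [7] also corrects a resampled path by an acceptance step. The translation argument in Appendix D is modeled on [17].

## 2 Background

### 2.1 Risk-Averse Inference-Time Alignment

A pretrained diffusion model [19] draws $x_{t-1}\sim\mu_t(\cdot\mid x_t)$ for $t=T+1,\dots,1$, where $T\ge1$ and $x_{T+1}$ is a dummy state. Let $q$ be the path law and $q_t$ its marginals. The cost $c(x_0)$ takes values in $[l,u]$ and has law $\nu$ under $q_0$. We write $z$ for a cost value and $\nu(f)=\int f\,d\nu$.

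Fix $\alpha>0$, $\beta\in(0,1)$ and $\lambda\in(0,1]$. The objective of [1] is
$$(1-\lambda)\,\mathbb E_\pi[c]+\lambda\,\mathrm{CVaR}_{\beta,\pi}[c]+\alpha\,\mathrm{KL}(\pi\|q).$$
Define
$$c_{\lambda,\eta}(z)=(1-\lambda)z+\lambda\Big(\eta+\frac{(z-\eta)^+}{1-\beta}\Big),\qquad Z(\eta)=\nu\big(e^{-c_{\lambda,\eta}/\alpha}\big).$$
Let $\eta^*$ be any maximizer of $Z$. It lies in $[l,u]$. By [1, Theorem 1], an optimal output law is
$$p^*(dx_0)=w(c(x_0))\,q_0(dx_0),\qquad w=e^{-c_{\lambda,\eta^*}/\alpha}/Z(\eta^*).$$
If the quadratic regularizer of [1] is centered at $\eta^*$, the regularized target is also $p^*$. Our lower bounds therefore apply to it as well.

### 2.2 Critics and Samplers

For a bounded Borel function $\phi$ on $[l,u]$, the *critic* of $\phi$ is the family of functions
$$\phi_t(x_t)=\mathbb E_q[\phi(c(x_0))\mid x_t].$$
The *mean critic* has $\phi(z)=z$. The *hinge critic with knot $s$* has $\phi(z)=(z-s)^+$. The risk-neutral soft value at temperature $\alpha'$ is equivalent to the critic of $e^{-z/\alpha'}$, and the risk-adjusted soft value is equivalent to the critic of $w$. Given finitely many critics, let $\mathcal V$ be the linear span of their functions $\phi$ and the constant $1$.

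An *instance* is a $T$-step diffusion model, with any dimension and noise schedule, together with a cost of law $\nu$. A *sampler* is given the model, $\nu$, $w$, and the critics at all states and all times $t\ge1$. It may compute with them freely. Its only other access to $c$ is through *rollouts*. In one rollout it chooses any state $x_1$ and receives $M$ independent draws from $\mu_1(\cdot\mid x_1)$, with their costs. It makes rollouts adaptively and outputs one of the points it received. It has *budget* $N\ge1$ if its expected number of rollouts is at most $N$ on every instance.

SVDD with $M$ candidates and any weights computed from the critics has budget $1$. This includes the surrogate and plug-in samplers of [1]. Best-of-$N$, and each output of SMC with $N$ particles, have budget $N$. Search, backtracking and gradient steps on the critics are free before the last transition.

The minimax error over samplers with budget $N$ is
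$$\mathcal R_{\mathcal V}(N,M)=\inf_{\text{samplers}}\ \sup_{\text{instances}}\ \mathrm{TV}(\text{output law},\,p^*).$$
The limit $M\to\infty$ corresponds to the exact resampling assumed in [1, Theorem 4].

## 3 The Minimax Error of Critic-Guided Sampling

Consider covering $w$ from above by a function in $\mathcal V$ of mean at most $N$. The least uncovered mass is
$$\mathcal E_{\mathcal V}(N)=\inf\big\{\nu\big((w-g)^+\big):\ g\in\mathcal V,\ \nu(g)\le N\big\}.$$

**Theorem 1 (Exact minimax error).** *Let $N\ge1$ and $M\ge1$. For every $g\in\mathcal V$ with $\nu(g)\le N$,*
$$\mathcal E_{\mathcal V}(N)\ \le\ \mathcal R_{\mathcal V}(N,M)\ \le\ \nu\big((w-g)^+\big)+\sqrt{\frac{(T+1)\operatorname{Var}_\nu(g)}{M}}.\tag{1}$$
*In particular, $\lim_{M\to\infty}\mathcal R_{\mathcal V}(N,M)=\mathcal E_{\mathcal V}(N)$. The lower bound holds already for Gaussian models on $\mathbb R^2$ with exact scores.*

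Appendix A contains the proof, which applies to any bounded probability density $w$ with respect to $\nu$. For the lower bound, duality splits $\nu$ into two laws on which all critics agree, one of which the target favors. We hide that law in a random set of cells, which the sampler must then find by trial and error.

The upper bound is attained by Algorithm 1. Note that $g_t$ is a linear combination of the given critics and a constant.

> **Algorithm 1: Linear-SVDD**
>
> **Input:** $N$, $M$, and $g\in\mathcal V$ with $\nu(g)\le N$. Let $\varepsilon$ be the smaller of $1$ and the right side of (1). Put $\theta=\varepsilon/(N-1+\varepsilon)$, with $\theta=1$ if $N=1$.
>
> 1. Set $W_{T+1}=N$.
> 2. For $t=T+1,\dots,1$:
>    - Draw $x^1,\dots,x^M$ independently from $\mu_t(\cdot\mid x_t)$.
>    - Put $\bar g=\frac1M\sum_i g_{t-1}(x^i)^+$ and $\rho_i=g_{t-1}(x^i)^+/\bar g$. If $\bar g=0$, put all $\rho_i=1$.
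>    - Pick $i$ with probability $\rho_i/M$. Set $x_{t-1}=x^i$ and $W_{t-1}=\rho_iW_t$.
> 3. Accept and output $x_0$ with probability $\min\{1,w(c(x_0))/W_0\}$.
> 4. If $x_0$ is rejected, output it anyway with probability $\theta$. Otherwise return to step 1.

## 4 Sharp Bounds for Risk-Averse Alignment

We now evaluate $\mathcal E_{\mathcal V}$ for three families of critics. Throughout, we use
$$y=\frac{z-\eta^*}{\alpha},\qquad D=\frac{u-l}{\alpha},\qquad b=\frac{\lambda\beta}{1-\beta},\qquad r=1+b,$$
$$\psi(y)=\max\{(1-\lambda)y,\ ry\},\qquad \chi(y)=\psi(y)-y=\max\{-\lambda y,\ by\}.$$
Then $c_{\lambda,\eta}(z)=\eta+\alpha\psi((z-\eta)/\alpha)$ and $w=e^{-\psi}/\nu(e^{-\psi})$. We write $P^*=w\nu$ for the target law of the cost, and $\nu_{\exp}$ for the law on $[l,u]$ with density proportional to $e^{z/\alpha}$.

### 4.1 The Hinge at the Threshold

We start with the critics used in the main experiments of [1].

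**Theorem 2 (Barrier at the threshold).** *Let $\nu=\nu_{\exp}$, fix $\lambda$ and $\beta$, and let $D\to\infty$. Suppose that $1\le N=o(e^{(1-\beta)D}/D)$.*

*(a) With only the mean critic, or only the hinge critic at $\eta^*$, we have $\mathcal E_{\mathcal V}(N)\to1$.*

*(b) With both critics, $\liminf\mathcal E_{\mathcal V}(N)\ge1-\beta$. If also $N\to\infty$, then $\mathcal E_{\mathcal V}(N)\to1-\beta$.*

*With no critic at all, $\mathcal E_{\mathcal V}(N')\to0$ whenever $N'e^{-(1-\beta)D}\to\infty$.*

The proof is given in Appendix B. For a fixed error below $1-\beta$, the two critics thus save at most a factor $O(D)$ over unguided rejection sampling, whose cost is exponential in $D$. They can form $(\eta^*-z)^+$, but this function vanishes where the target keeps its last $1-\beta$ of mass. The threshold objective $-\alpha\log Z$ is convex on $[l,u]$ for this law, so the nonconvexity studied in [1] plays no part.

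### 4.2 Hinges at Optimal Knots

The hinge network of [1] takes the knot as an input, so it can be evaluated away from the threshold. For $k\ge1$, let
$$\mathcal V(s_1,\dots,s_k)=\operatorname{span}\{1,\ z,\ (z-s_1)^+,\dots,(z-s_k)^+\}.$$
With the convention $0^0=1$, define $\gamma_k>0$ by
$$\frac1{1+\gamma_k}=\min_{i\in\{0,\dots,k\}}\Big\{\beta(1-\lambda)^i+(1-\beta)\,r^{\,i-k}\Big\}.\tag{2}$$
For $\lambda=1$ the minimum is at $i=1$, and $\gamma_k=(1-\beta)^{-k}-1$. Given $L>0$, define
$$y_0=-\gamma_kL/\lambda,\qquad y_j=L+\psi(y_{j-1})\quad(j\ge1).\tag{3}$$

**Theorem 3 (Sharp rate for $k$ hinges).**

*(a) Suppose $n:=N/(ek)\ge\max\{e,r\}$, and let $L\ge1$ solve $e^L/L=n$. For every $\alpha$, $[l,u]$ and $\nu$, the knots $s_j=\eta^*+\alpha y_j$ give*
$$\mathcal E_{\mathcal V(s_1,\dots,s_k)}(N)\le4\,(n\log n)^{-\gamma_k}.$$

*(b) There are $c_1,C_1>0$, depending only on $k,\lambda,\beta$, with the following property. If $\nu=\nu_{\exp}$, $N\ge2$ and $D\ge C_1\log N$, then every choice of knots has*
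$$\mathcal E_{\mathcal V(s_1,\dots,s_k)}(N)\ge c_1(N\log N)^{-\gamma_k}.$$

*Consequently, $\sup_{\alpha,\nu}\inf_{s_1,\dots,s_k}\mathcal E_{\mathcal V(s_1,\dots,s_k)}(N)=\Theta\big((N\log N)^{-\gamma_k}\big)$ as $N\to\infty$.*

Appendix C proves both parts from the recursion (3). An affine piece that covers $w$ at $y$ and ends at $L+\psi(y)$ costs about $e^L/L$ rollouts. Optimality of $\eta^*$ shows that no cost law makes it more expensive, and a mean-preserving spread shows that $\nu_{\exp}$ allows nothing cheaper. The exponent $\gamma_k$ measures how far into the two tails of $P^*$ one can reach with $k$ such pieces.

### 4.3 Risk-Neutral Critics

A stronger form of the plug-in idea reuses exact risk-neutral soft values, possibly at several temperatures. Put $\Lambda=\lambda\beta(u-l)/\alpha$.

**Theorem 4 (Critics versus rollouts).** *Let $k\ge1$.*

*(a) Take the soft values at the temperatures given by $1/\alpha_j=1/\alpha+j/(u-l)$, for $j=0,\dots,k-1$. For every $\nu$, we have $\mathcal E_{\mathcal V}(N)=0$ when $N\ge240\max\{1,\Lambda/k\}$.*

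*(b) There is a law $\nu$ on $[l,u]$, with a unique optimal threshold, for which soft values at any $k$ temperatures together with the mean critic satisfy*
$$\mathcal E_{\mathcal V}(N)\ge\frac34-\frac{6(k+3)N}{\Lambda}.$$

The proof appears in Appendix D. For large $\Lambda$, a single-pass sampler therefore needs $\Omega(\Lambda)$ risk-neutral critics to reach error $1/2$, whereas one risk-adjusted soft value gives $\mathcal E_{\mathcal V}(1)=0$.

## 5 Numerical Example

We ran no experiments. The table evaluates our bounds at $\lambda=1$ and $\beta=0.8$, the values used in [1]. The lower bounds are (5) and (6) of Appendix B for $\nu_{\exp}$, with $D=100$ and $v=1$. The upper bounds are Theorem 3(a) with $n=5$, so that $L\approx2.54$. They hold for every cost law and temperature.

| Critics | Budget $N$ | Minimax error $\mathcal E_{\mathcal V}(N)$ |
|---|---|---|
| Mean alone, or hinge at $\eta^*$ alone | $10^4$ | at least $0.96$ |
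| Mean and hinge at $\eta^*$ | $10^4$ | at least $0.19$ |
| Mean and hinge at $\eta^*+\alpha L$ | $14$ | at most $10^{-3}$ |
| Mean and hinges at $\eta^*+\alpha L$, $\eta^*+6\alpha L$ | $28$ | at most $10^{-21}$ |

## 6 Conclusions

The worst-case value of a set of critics is determined by how cheaply their span covers the target density. For CVaR alignment, the hinge at the threshold can be exponentially costly, while hinges at other knots give a sharp polynomial rate.

The results have two main limits. First, the hard instances have discontinuous costs and a last-step variance that is small compared with $1/\log M$. Smooth costs may allow better rates. Second, the upper bounds take $\nu$ as known and count rollouts only. The number of candidates required by (1) depends on $\operatorname{Var}_\nu(g)$, which can be exponential in $D$. We leave the optimal joint dependence on $N$ and $M$ open.

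# Appendix

The four lemmas below are proved in Appendix E.

## A Proof of Theorem 1

Call a Borel function $a:[l,u]\to[0,1]$ *hidden* if $\nu(ag)=\nu(a)\nu(g)$ for all $g\in\mathcal V$.

**Lemma 1 (Duality).** $\mathcal E_{\mathcal V}(N)=\max\{\nu(aw)-N\nu(a):a\text{ hidden}\}$.

### A.1 Lower Bound

Let $a$ attain the maximum and put $\bar a=\nu(a)$. If $\bar a\in\{0,1\}$, the maximum is at most $0$ and there is nothing to prove. Otherwise define the probability laws
$$\nu_{\rm in}=a\nu/\bar a,\qquad \nu_{\rm out}=(1-a)\nu/(1-\bar a).$$
Since $a$ is hidden, $\nu_{\rm in}(g)=\nu_{\rm out}(g)=\nu(g)$ for every $g\in\mathcal V$.

**The model.** Write $x=(x',x'')\in\mathbb R^2$ and take the data law $\mathcal N(0,1)\otimes\delta_0$. Let the forward and reverse steps at time $t$ both have noise variance $\sigma_t^2\in(0,1)$. The reverse mean is $(x+\sigma_t^2\,\mathrm{score}_t(x))/\sqrt{1-\sigma_t^2}$, and $x_T\sim\mathcal N(0,I_2)$.

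The exact score in the first coordinate is $-x'$, so that coordinate is standard Gaussian at all times. Put $\sigma=\sigma_1$. At $t=1$ the exact score in the second coordinate is $-x''/\sigma^2$. The last transition is therefore
$$x_0=\big(\sqrt{1-\sigma^2}\,x_1'+\sigma\xi',\ \sigma\xi''\big),\qquad(\xi',\xi'')\sim\mathcal N(0,I_2).$$

**The costs.** Fix integers $m>J\ge1$ and put $m'=\lfloor\bar am\rfloor+1\le m$. Since $m\bar a/m'<1$, there are disjoint compact intervals $I_1,\dots,I_m$, each of standard Gaussian measure $\bar a/m'$. Choose $\delta>0$ so that any two are more than $2\delta$ apart.

For $S\subseteq\{1,\dots,m\}$, let $A_S=\{x:x'\in\bigcup_{i\in S}I_i\}$. Let $\Phi$ be the standard normal distribution function. Define $c_S(x)$ to be the $\Phi(x''/\sigma)$-quantile of $\nu_{\rm in}$ if $x\in A_S$, and of $\nu_{\rm out}$ otherwise.

Suppose $|S|=m'$, so that $q_0(A_S)=\bar a$. Given $x_1$ and $x_0'$, the cost has law $\nu_{\rm in}$ or $\nu_{\rm out}$ according to whether $x_0\in A_S$. This has three consequences:

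- The cost $c_S$ has law $\nu$ under $q_0$.
- For $t\ge1$, each critic $\phi_t$ is the constant $\nu(\phi)$. The sampler's input thus does not depend on $S$.
- The target satisfies $p^*(A_S)=\bar a\,\nu_{\rm in}(w)=\nu(aw)$.

**Finding $A_S$.** Draw $S$ uniformly among sets of size $m'$. A rollout at $x_1$ *touches* $I_i$ if $I_i$ is within distance $\delta$ of $\sqrt{1-\sigma^2}\,x_1'$. It touches at most one interval. Call it a *hit* if it touches some $I_i$ with $i\in S$. Call it *wide* if one of its draws has $\sigma|\xi'|>\delta$. Given the past, a rollout is wide with probability at most $2Me^{-\delta^2/(2\sigma^2)}$.

A rollout that is neither wide nor a hit returns only points outside $A_S$, where $c_S=c_\emptyset$. Let $E_j$ be the event that a $j$-th rollout is made and no earlier one was wide or a hit. Then $\sum_j\mathbb P(E_j)\le N$.

Fix the sampler's coins and the noise of the first $j-1$ rollouts. On $E_j$, the history agrees with the history that $c_\emptyset$ would produce, which does not depend on $S$. Hence $E_j$ is either empty or states that $S$ avoids a fixed set of at most $j-1$ indices. The state chosen for rollout $j$ is also fixed. For $j\le J$, the probability of a hit given $E_j$ is therefore at most $m'/(m-J)$.

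An output in $A_S$ requires a wide rollout or a hit. More than $J$ rollouts are made with probability at most $N/J$. Thus
$$\mathbb P(\text{output}\in A_S)\le\frac NJ+N\Big(\frac{m'}{m-J}+2Me^{-\delta^2/(2\sigma^2)}\Big).$$
For every sampler, some fixed $S$ satisfies the same bound. Let $\sigma\to0$, then $m\to\infty$, then $J\to\infty$. The bound tends to $N\bar a$, so
$$\mathcal R_{\mathcal V}(N,M)\ge\nu(aw)-N\bar a=\mathcal E_{\mathcal V}(N).\qquad\blacksquare$$

*Remark.* The bound with $N=1$ also holds for SVDD at $M=\infty$, if its intermediate weights depend only on the critics and its terminal weight is $w$. Constant critics give $x_1\sim q_1$. The last tilt has density at most $\sup w/\inf w$ relative to $\mu_1$, so the probability of $A_S$ tends to $\bar a$ as $\sigma\to0$.

### A.2 Upper Bound

Call one execution of steps 1 and 2 a *pass*. It uses one rollout. Let $Q$ be the law of a pass in which each index is instead picked uniformly, with $W_t$ computed by the same rule. Under $Q$, the selected path has law $q$. The actual pass has density $W_0/N$ with respect to $Q$, so $\mathbb E_QW_0=N$.

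**The weights.** Put $\Delta_t=\mathbb E_Q\big[(W_t-g_t(x_t)^+)^+\big]$. Since $g_{T+1}=\nu(g)$, we have $\Delta_{T+1}\le N-\nu(g)$. At step $t$,
$$\rho_iW_t-g_{t-1}(x^i)^+=\rho_i(W_t-\bar g),$$
and the $\rho_i$ average to one. Hence $\Delta_{t-1}=\mathbb E_Q[(W_t-\bar g)^+]$. Moreover $\bar g\ge(\frac1M\sum_ig_{t-1}(x^i))^+$, which gives
$$\Delta_{t-1}\le\Delta_t+\mathbb E_Q\Big|g_t(x_t)-\frac1M\sum_ig_{t-1}(x^i)\Big|\le\Delta_t+\sqrt{v_t/M},\tag{4}$$
where $v_t=\mathbb E_q[(g_{t-1}(x_{t-1})-g_t(x_t))^2]$. These are the variances of martingale increments, so $\sum_{t=1}^{T+1}v_t=\operatorname{Var}_\nu(g)$. By Cauchy–Schwarz,
$$\Delta_0\le N-\nu(g)+\sqrt{(T+1)\operatorname{Var}_\nu(g)/M}.$$

Write $w$ also for $w(c(x_0))$. Because $w\ge0$, we have $(g^+-w)^+=(g-w)^+$. Therefore
$$\begin{aligned}\mathbb E_Q(w-W_0)^+&=1-N+\mathbb E_Q(W_0-w)^+\\&\le1-N+\Delta_0+\nu((g-w)^+)\\&=\Delta_0-N+\nu(g)+\nu((w-g)^+).\end{aligned}$$
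The left side is also at most $1$, so it is at most $\varepsilon$.

**The output.** Accepted passes have sub-probability density $\min\{W_0,w\}/N$ with respect to $Q$. Their total mass $A$ satisfies $A\ge(1-\varepsilon)/N$. A pass ends the algorithm with probability $B=A+\theta(1-A)$.

Both $B$ and $A/B$ are nondecreasing in $A$. At $A=(1-\varepsilon)/N$ they equal $1/N$ and $1-\varepsilon$. The expected number of passes is thus $1/B\le N$.

The output law dominates the $x_0$-marginal of the measure $\min\{W_0,w\}\,Q/(NB)$. So does $p^*$, because $NB\ge1$. This common part has mass $A/B\ge1-\varepsilon$, so the TV error is at most $\varepsilon$. $\blacksquare$

*Remark.* Suppose estimates $\hat g_t$ replace $g_t$ for $1\le t\le T$, in the algorithm and in $\Delta_t$. The triangle inequality in (4) gives the same guarantee with $\varepsilon$ increased by $2\sum_{t=1}^T\|\hat g_t-g_t\|_{L_1(q_t)}$ and capped at $1$.

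## B Proof of Theorem 2

**Lemma 2 (The exponential law).** *Let $\nu=\nu_{\exp}$.*

*(i) $Z$ is strictly concave on $[l,u]$ and $\eta^*=l+\beta(u-l)$, so $y$ ranges over $[-\beta D,(1-\beta)D]$. Under $P^*$, it has density $\kappa e^{-\chi(y)}$ with $\kappa=\lambda\beta/(1-e^{-\lambda\beta D})$, and $P^*(y>0)=1-\beta$.*

*(ii) Let $[\underline y,\overline y]$ lie in this range and let $\underline y<v\le\overline y-2$. Suppose that, for some $s\le\overline y-2$, every $g\in\mathcal V$ is an affine function of $\max\{y,s\}$ on $[\underline y,\overline y]$. Then*
$$\mathcal E_{\mathcal V}(N)\ge P^*(\underline y\le y\le v)-5N(\overline y-\underline y)\,e^{v-\overline y}.$$

Put $\overline y=(1-\beta)D$ and fix $v>0$. Take $D$ large enough that $v\le\overline y-2$. By part (i), $P^*(0\le y\le v)\ge(1-\beta)(1-e^{-bv})$.

For a single critic, apply part (ii) with $\underline y=-\beta D$. Take $s=\underline y$ for the mean and $s=0$ for the hinge. This gives
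$$\mathcal E_{\mathcal V}(N)\ge1-(1-\beta)e^{-bv}-5NDe^{v-\overline y}.\tag{5}$$
For both critics, take $\underline y=s=0$ to get
$$\mathcal E_{\mathcal V}(N)\ge(1-\beta)(1-e^{-bv})-5N\overline y\,e^{v-\overline y}.\tag{6}$$
Letting $D\to\infty$ and then $v\to\infty$ proves (a) and the lower bound in (b).

For the upper bounds, write $\nu(dy)=e^y\,dy/C$, where $C\le e^{\overline y}$. With both critics, $g=NC(-y)^+$ belongs to $\mathcal V$ and has $\nu(g)\le N$. Hence
$$\mathcal E_{\mathcal V}(N)\le1-\beta+\int_{-\infty}^0\big(\kappa e^{\lambda y}-N|y|e^y\big)^+dy.$$
With no critic, the constant $g=N'$ gives
$$\mathcal E_{\mathcal V}(N')\le\int_{\mathbb R}\big(\kappa e^{-\chi(y)}-N'e^{y-\overline y}\big)^+dy.$$
Since $\kappa\to\lambda\beta$, both integrals tend to zero in the stated regimes by dominated convergence. $\blacksquare$

## C Proof of Theorem 3

Write $\gamma=\gamma_k$ and $\bar\nu=\nu/\nu(e^{-\psi})$, so that $P^*=e^{-\psi}\bar\nu$.

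**Lemma 3 (The knots).** *The sequence (3) satisfies $y_{j+1}-y_j=L+\chi(y_j)$ and $y_k=\gamma L/b$. Moreover, $\chi(y_j)\le\gamma L$ for $0\le j\le k$.*

**Lemma 4 (Consequences of optimality).** *For every cost law and every $s\in\mathbb R$,*
$$\bar\nu\big(e^{-\psi(y-s)}\big)\le e^s,\qquad\bar\nu\big((s-y)^+\big)\le e^s,$$
$$P^*(y\le s)\le e^{\lambda s},\qquad P^*(y\ge s)\le e^{-bs}.$$

**Part (a).** Define
$$g=\frac{en}{\nu(e^{-\psi})}\sum_{j=1}^ke^{-y_j}(y_j-y)^+.$$
It is nonnegative. It lies in $\mathcal V(s_1,\dots,s_k)$, because $(y_j-y)^+=(y-y_j)^++y_j-y$. Lemma 4 gives $\nu(g)\le enk=N$.

We claim that $g\ge w$ for $y_0\le y\le y_k-1/r$. Let $j$ be the first index with $y_j\ge y+1/r$. Then $1\le j\le k$ and $y_{j-1}<y+1/r$. Since $\psi$ is nondecreasing and $r$-Lipschitz, $y_j\le L+\psi(y)+1$. Thus $d=y_j-y$ lies in $[1/r,\ L+\chi(y)+1]$.

The function $de^{-d}$ is unimodal, so its minimum on this interval is at an endpoint. Using $n=e^L/L\ge r$, we get
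$$de^{-d}\ge\min\Big\{\frac1{er},\ Le^{-L-\chi(y)-1}\Big\}\ge\frac{e^{-\chi(y)}}{en}.$$
Hence $en\,e^{-y_j}(y_j-y)=en\,e^{-y}de^{-d}\ge e^{-\psi(y)}$, which proves the claim.

By Lemmas 3 and 4,
$$\nu((w-g)^+)\le P^*(y\le y_0)+P^*(y\ge y_k-1/r)\le(1+e^{b/r})e^{-\gamma L}\le4e^{-\gamma L}.$$
Finally, $L=\log n+\log L\ge\log n$, so $e^L=nL\ge n\log n$.

**Part (b).** Put $C_2=10e^{1+b}(1+\gamma)/(\lambda\beta)$, and now let $L\ge1$ solve $e^L/L=C_2N$. Then $L\ge3$, since $C_2>e^3/3$. Also $L\le2\log(C_2N)$, since $L\le e^{L/2}$.

The points $y_0<\dots<y_{k+1}$ of (3) are fixed multiples of $L$. They therefore lie in $[-\beta D,(1-\beta)D]$ when $D\ge C_1\log N$, for a suitable $C_1$.

There are $k+1$ intervals $(y_j,y_{j+1})$ with $0\le j\le k$, and only $k$ knots. Choose an interval that contains no rescaled knot. Every function in $\mathcal V(s_1,\dots,s_k)$ is affine on its closure. By Lemma 3, its length is $L+\chi(y_j)\in[3,(1+\gamma)L]$.

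Apply Lemma 2(ii) with $\underline y=s=y_j$, $\overline y=y_{j+1}$ and $v=y_j+1$. On $[y_j,v]$ we have $\chi\le\chi(y_j)+b$. Therefore
$$\begin{aligned}\mathcal E_{\mathcal V(s_1,\dots,s_k)}(N)&\ge e^{-\chi(y_j)}\big[\lambda\beta e^{-b}-5e(1+\gamma)NLe^{-L}\big]\\&=\tfrac12\lambda\beta e^{-b}e^{-\chi(y_j)}\ \ge\ \tfrac12\lambda\beta e^{-b}e^{-\gamma L}.\end{aligned}$$
Since $e^L=C_2NL\le2C_2N\log(C_2N)$, this is at least $c_1(N\log N)^{-\gamma}$. $\blacksquare$

## D Proof of Theorem 4

We use the facts $\chi(y)\ge\lambda\beta|y|$ and $1/\lambda+1/b=1/(\lambda\beta)$.

**Part (a).** Put $\tilde\nu=e^{-y}\bar\nu$. The first inequality of Lemma 4 reads $\tilde\nu(e^{-\chi(y-s)})\le1$ for all $s$. Since $\chi\le1$ on $[-1/\lambda,1/b]$, every $y$-interval of length $1/(\lambda\beta)$ has $\tilde\nu$-mass at most $e$. In the variable $x=y/D\in[-1,1]$, these are the intervals of length $1/\Lambda$.

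Let $\zeta=(e^{-x}-1)/2$, so that $|x|/4\le|\zeta|\le|x|$. Put $m=\lceil k/2\rceil$ and $\delta=\max\{1/m,1/\Lambda\}$. With $\mathsf T_{2m}$ the Chebyshev polynomial of degree $2m$, define
$$P(\zeta)=\frac32\cdot\frac{1-\mathsf T_{2m}(\zeta)/\mathsf T_{2m}(\mathrm i\delta)}{1+\zeta^2/\delta^2}.$$
The numerator vanishes at $\pm\mathrm i\delta$, so $P$ is a real polynomial of degree $2m-2\le k-1$. We have $|\mathsf T_{2m}|\le1$ on $[-1,1]$, and
$$|\mathsf T_{2m}(\mathrm i\delta)|=\cosh(2m\operatorname{arsinh}\delta)\ge1+2m^2\delta^2\ge3.$$
Together with $e^t\ge1+t^2$ for $t\ge0$, this yields
$$e^{-\chi(y)}\le e^{-|\zeta|/\delta}\le\frac1{1+\zeta^2/\delta^2}\le P(\zeta)\le\frac2{1+\zeta^2/\delta^2}.$$

Hence $g=e^{-y}P(\zeta)/\nu(e^{-\psi})$ satisfies $g\ge w$. It is a linear combination of the functions $e^{-z/\alpha_j}$, and $\nu(g)=\tilde\nu(P)$.

An $x$-interval of length $4\delta$ has $\tilde\nu$-mass at most $e\lceil4\delta\Lambda\rceil\le5e\delta\Lambda$. On $4j\delta\le|x|\le4(j+1)\delta$, we have $P\le2/(1+j^2)$. Thus
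$$\nu(g)\le20e\delta\Lambda\sum_{j\ge0}\frac1{1+j^2}\le120\,\delta\Lambda\le240\max\{1,\Lambda/k\}.$$

**Part (b).** Let $J=\lfloor\Lambda/6\rfloor$, and consider the points
$$z_i=\frac{l+u}2+\frac{3\alpha i}{\lambda\beta}\in[l,u],\qquad|i|\le J.$$
Let $\nu(\{z_i\})\propto m_ie^{z_i/\alpha}$, where $m_0=1.2$ and $m_i=1$ otherwise. Then
$$Z(\eta)\propto\sum_im_ie^{-\chi((z_i-\eta)/\alpha)}.$$

This sum is strictly convex between adjacent grid points and decreases as $\eta$ moves outward from the grid. Its maximizers are therefore grid points. Since $2\sum_{d\ge1}e^{-3d}<0.11$, the sum lies in $[1.2,1.31]$ at $z_0$ and is at most $1.14$ at the other grid points. So $\eta^*=z_0$ is unique, and $P^*(\{z_0\})\ge1.2/1.31$.

The space $\mathcal V$ is spanned by $1$, $z$ and $k$ exponentials. Let $\mathcal U$ be the span of $e^{z/\alpha}\mathcal V$ and the constants. As a space of functions on $\mathbb R$, it is translation invariant and has dimension at most $k+3$.

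Take $I=\{0,\dots,J\}$. By Carathéodory's theorem for cones, there are weights $\omega_i\ge0$, at most $k+3$ of them nonzero, such that
$$\sum_{i\in I}\omega_if(z_i)=\sum_{i\in I}f(z_i)\qquad\text{for all }f\in\mathcal U.\tag{7}$$
The weights sum to $J+1$, so the largest satisfies $\omega_{\max}\ge\max\{1,(J+1)/(k+3)\}$. By translation invariance, we may shift $I$ and the weights so that $\omega_0=\omega_{\max}$, keeping (7). The shifted set $I$ contains $0$ and lies in $\{-J,\dots,J\}$.

Put $m_i'=m_i+(\omega_i-1)\mathbf 1\{i\in I\}$ and $a(z_i)=m_i'/(m_i\omega_{\max})$, with $a=0$ off the grid. Then $0\le a\le1$ and $a(z_0)\ge1/1.2$. By (7), $\nu(ag)=\nu(g)/\omega_{\max}$ for all $g\in\mathcal V$. Hence $a$ is hidden, and
$$\nu(a)=\frac1{\omega_{\max}}\le\frac{6(k+3)}\Lambda,\qquad\nu(aw)\ge\frac1{1.31}>\frac34.$$
Lemma 1 gives the claim. $\blacksquare$

## E Proofs of Auxiliary Lemmas

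### E.1 Proof of Lemma 1

If $a$ is hidden, $g\in\mathcal V$ and $\nu(g)\le N$, then
$$\nu((w-g)^+)\ge\nu(a(w-g))\ge\nu(aw)-N\nu(a).$$

For the converse, let $\mathcal V_0=\{h\in\mathcal V:\nu(h)=0\}$. The functional $\Psi(f)=\inf_{h\in\mathcal V_0}\nu((f-h)^+)$ is finite and sublinear on $L_1(\nu)$, and $\mathcal E_{\mathcal V}(N)\le\Psi(w-N)$. The Hahn–Banach theorem gives a linear functional $\ell\le\Psi$ with $\ell(w-N)=\Psi(w-N)$.

Since $\ell(f)\le\nu(f^+)$ for all $f$, we have $\ell(f)=\nu(af)$ for some $a$ with values in $[0,1]$. Since $\Psi$ vanishes on the subspace $\mathcal V_0$, so does $\ell$. Thus $a$ is hidden, and $\nu(aw)-N\nu(a)\ge\mathcal E_{\mathcal V}(N)$. $\blacksquare$

### E.2 Proof of Lemma 2

(i) For $\eta\in[l,u]$, integration gives
$$Z(\eta)\propto\frac{1-e^{-\lambda(\eta-l)/\alpha}}\lambda+\frac{1-e^{-b(u-\eta)/\alpha}}b.$$
This is strictly concave. It is maximal where $\lambda(\eta-l)=b(u-\eta)$, that is, at $l+\beta(u-l)$. There the two terms equal $\beta/\kappa$ and $(1-\beta)/\kappa$. They are the integrals of $e^{-\chi}$ over the negative and positive parts of the range of $y$. Since $P^*$ has density proportional to $e^{y-\psi(y)}=e^{-\chi(y)}$, part (i) follows.

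(ii) Let $B_1=[\underline y,v]$, $B_2=(\overline y-2,\overline y-1]$ and $B_3=(\overline y-1,\overline y]$. Let $h_i$ be the conditional mean of $\max\{y,s\}$ on $B_i$ under $\nu$. Then $\underline y\le h_1\le h_2$ and $h_3=h_2+1\le\overline y$. So $\vartheta=1/(h_3-h_1)$ satisfies
$$\frac1{\overline y-\underline y}\le\vartheta\le1,\qquad\vartheta h_1+(1-\vartheta)h_3=h_2.$$

We move the mass of $B_2$ to $B_1$ and $B_3$ in the proportions $\vartheta$ and $1-\vartheta$. The new density relative to $\nu$ is
$$f=1+\Gamma\,\mathbf 1_{B_1}-\mathbf 1_{B_2}+\frac{1-\vartheta}e\,\mathbf 1_{B_3},\qquad\Gamma=\vartheta\,\frac{\nu(B_2)}{\nu(B_1)}.$$
By the hypothesis on $\mathcal V$, we have $\nu(fg)=\nu(g)$ for all $g\in\mathcal V$. Moreover,
$$\frac1\Gamma\le(\overline y-\underline y)\,\frac{e^v}{(e-1)e^{\overline y-2}}\le5(\overline y-\underline y)\,e^{v-\overline y}.$$

If $\Gamma<1$, the claimed lower bound is negative and holds trivially. Otherwise $0\le f\le1+\Gamma$, so $a=f/(1+\Gamma)$ is hidden. It equals $1$ on $B_1$ and has $\nu(a)\le1/\Gamma$. Lemma 1 gives the claim. $\blacksquare$

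### E.3 Proof of Lemma 3

The formula for $y_{j+1}-y_j$ follows from (3), and it shows that the sequence increases. By homogeneity, we may take $L=1$.

Let $F_-(y)=1+(1-\lambda)y$ and $F_+(y)=1+ry$. Both maps are nondecreasing, and $y_j=\max\{F_-(y_{j-1}),F_+(y_{j-1})\}$. Hence $y_k\ge F_+^{k-i}(F_-^i(y_0))$ for every $0\le i\le k$. Equality holds for some $i$, because the sequence follows $F_-$ while it is negative and $F_+$ afterwards.

Now
$$F_-^i(y_0)=\frac{1-(1+\gamma)(1-\lambda)^i}\lambda,\qquad F_+^j(y)=r^j\Big(y+\frac1b\Big)-\frac1b.$$
Therefore
$$F_+^{k-i}(F_-^i(y_0))-\frac\gamma b=\frac{r^{k-i}}{\lambda\beta}\Big[1-(1+\gamma)\big(\beta(1-\lambda)^i+(1-\beta)r^{\,i-k}\big)\Big].$$
By (2), the maximum over $i$ is zero. So $y_k=\gamma/b$. Finally, $\chi$ is convex and equals $\gamma$ at both $y_0$ and $y_k$, so it is at most $\gamma$ between them. $\blacksquare$

### E.4 Proof of Lemma 4

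We have $Z(\eta^*+\alpha s)=e^{-\eta^*/\alpha-s}\,\nu(e^{-\psi(y-s)})$. The first inequality is therefore the statement $Z(\eta^*+\alpha s)\le Z(\eta^*)$.

Since $\psi\le0$ on $(-\infty,0]$, it implies $\bar\nu(y\le s)\le e^s$. Integrating in $s$ gives the second inequality.

For $y\le s\le0$, and also for $y\ge s\ge0$, we have $\psi(y)=\psi(s)+\psi(y-s)$. By the first inequality, the corresponding tail of $P^*$ has mass at most $e^{-\psi(s)}e^s=e^{-\chi(s)}$. This gives the two tail bounds for these signs of $s$. For the opposite signs, the bounds exceed $1$. $\blacksquare$
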